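# Causal Stabilization of Multi-Input Systems with Non-Diagonal, Singular Control Gains: The Exact Rate Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the supremum of the exponential rates that can be guaranteed for $\dot x=Ax+BG(t)u$, $x\in\mathbb R^n$, at all excitation levels, when the future of the singular gain $G$ is unknown. The gain is persistently exciting and takes values in a prescribed closed, star-shaped set of matrices. It is the product of two measured, bounded, uniformly continuous factors, of which the first has $n-1$ bounded, uniformly continuous derivatives and the second is diagonal. A threshold $\lambda^*$ is given by a min–max formula over certain invariant subspaces of $A^T$. Each rate below $\lambda^*$ is achieved by one causal linear feedback rule that does not use the excitation constants. For each rate above $\lambda^*$ there is a class of gains on which every causal controller fails. This extends the theorem of Srikant and Akella beyond diagonal gains, and replaces their differentiability hypothesis by uniform continuity in the diagonal case. A finite rank test is obtained for block-diagonal gains and applied to a linearized spacecraft with a gimballed actuator.

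## I. Introduction

Control gains that lose rank occur whenever an actuator works intermittently or acts along a changing direction. Magnetic torquers and gimballed thrusters are familiar aerospace examples. The gain can often be measured on line, while its future depends on the environment or on a schedule decided elsewhere. A model for such situations is
$$\dot x=Ax+BG(t)u,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^q$, $B\in\mathbb R^{n\times m}$ and $G(t)\in\mathbb R^{m\times q}$. The drift $A$ may be unstable. The gain may vanish on whole intervals, but satisfies a persistence of excitation (PE) condition.

Constant feedback under an unknown scalar gain was studied by Chaillet et al. [1] and by Chitour and Sigalotti [2]. The latter prove single-input stabilizability when the spectrum of $A$ lies in the closed left half-plane, and show that it can fail otherwise. Arbitrary rates are possible in dimension two for Lipschitz signals [3].

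For measured gains, Srikant and Akella introduced persistence filters, first for one input [4] and then for several [5]. The main theorem of [5] is the closest predecessor of this work. It gives causal feedback with any exponential rate when $(A,B)$ is controllable and $G$ is *diagonal*, with PE entries that are bounded together with $n-1$ continuous derivatives.

If the future of $G$ is available, uniform complete controllability suffices for arbitrary rates [6]. For real spectra, that property is characterized in terms of PE by the dual of a recent theorem of Berkane [7]. Designs without a forecast have been proposed by Chen and Huang [8] and, under additional conditions, by Weiss, Kolmanovsky and Bernstein [9]. In discrete time, Qu et al. [10] point out that underactuated time-varying systems can require predictions. Invariant subspaces of the dual system also govern null controllability under Markov switching [11]. These works do not decide, for a given pair $(A,B)$ and a given structure of $G$, which rates PE allows a causal controller to guarantee.

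That question is answered here, apart from the threshold rate itself, for every pair $(A,B)$, every closed star-shaped structure, and gains with the regularity specified in Section II-A. Part of the answer is an obstruction that controllability does not detect. In particular, no forecast-free design can stabilize every smooth, uniformly completely controllable system of the form (1).

Section II contains the main theorem and an explicit law for triangular gains. Section III treats block-diagonal gains, zero patterns and quasi-analytic gains. Section IV concerns spacecraft attitude, and Section V concludes.

Norms are Euclidean or induced. The smallest $A$-invariant subspace containing the columns of a matrix $X$ is written $\langle A\,|\,X\rangle$.

## II. Blind Subspaces and Stabilization of Multi-Input Linear Systems

### A. Admissible Gains and Blind Subspaces

The structure of the gain is a nonempty closed set $\mathcal G\subset\mathbb R^{m\times q}$ that is *star-shaped*: $s\mathcal G\subset\mathcal G$ for $0\le s\le1$. Linear spaces and finite unions of linear spaces are examples.

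Excitation is described by a nonempty compact set $\mathcal E$ of linear maps from $\mathbb R^{m\times q}$ to a Euclidean space, called *tests*. It is required that
$$\int_t^{t+T}|\ell(G(s))|^2\,ds\ge\mu\qquad(t\ge0,\ \ell\in\mathcal E).\tag{2}$$
The tests $\ell(G)=G^T\xi$, $|\xi|=1$, give the usual condition $\int_t^{t+T}GG^T\succeq\mu I$, called *matrix PE*. The tests $\ell(G)=G_{ii}$ give PE of each diagonal entry.

A *gain* is a pair $(\Gamma,D)$ on $[0,\infty)$, where $\Gamma$ is $m\times q$ and of class $C^{n-1}$, $D=\operatorname{diag}(d_1,\dots,d_q)$ is continuous, and $G=\Gamma D$ takes values in $\mathcal G$. Both factors are measured. Smooth gains correspond to $D=I$, and diagonal gains to $\Gamma=I$.

Fix $T,\mu,M>0$ and a modulus of continuity $\omega$. The *class* $\Sigma(T,\mu,M,\omega)$ consists of the gains satisfying (2) for which $D,\Gamma,\dots,\Gamma^{(n-1)}$ are bounded by $M$ and have modulus $\omega$.

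A map defined on gains is *causal* if gains that agree on $[0,t]$ have images that agree almost everywhere on $[0,t]$. For a fixed initial state, a *causal strategy* is a causal map from gains to locally integrable inputs. This covers every deterministic feedback with global solutions, including nonlinear feedback with memory.

An *arc* is a curve $\gamma=\Gamma D$ in $\mathcal G$, defined on an open interval around $0$, with $\Gamma\in C^{n-1}$ and $D$ continuous and diagonal. Let $\mathcal N_\ell$ be the set of $p\in\mathbb R^n$ for which some arc satisfies
$$\ell(\gamma(0))\ne0,\qquad p^Te^{-At}B\gamma(t)\equiv0.\tag{3}$$
Such an arc supplies excitation for $\ell$, yet no input can change $p^Te^{-At}x(t)$ along it.

For an $A^T$-invariant subspace $\mathcal W$, put $\mathcal W^\ell=\operatorname{span}(\mathcal W\cap\mathcal N_\ell)$. Call $\mathcal W$ **blind** if $\mathcal W\ne\{0\}$ and $\mathcal W^\ell=\mathcal W$ for every $\ell\in\mathcal E$. The threshold is
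$$\lambda^*=\min_{\mathcal W\ \mathrm{blind}}\ \max\{-\operatorname{Re}\nu:\ \nu\in\operatorname{spec}(A^T|_{\mathcal W})\},\tag{4}$$
with $\lambda^*=+\infty$ if there is no blind subspace.

For linear structures, (3) reduces to a comparison of ranks.

**Lemma II.1.** *Let $\mathcal G$ be a linear space. For $p\in\mathbb R^n$, define linear maps on $\mathcal G$ by $X_t(G)=p^Te^{-At}BG$ and $Y_t=(X_t,\ell)$. Then $\mathcal W^\ell$ is spanned by the $p\in\mathcal W$ with $\max_t\operatorname{rank}Y_t>\max_t\operatorname{rank}X_t$. It is also spanned by the $p\in\mathcal W$ that satisfy (3) with an analytic arc.*

*Proof.* By analyticity, both ranks are maximal outside a discrete set $Z$. If (3) holds, then $\gamma(t)\in\ker X_t\setminus\ker Y_t$ for small $t\notin Z$. This gives the rank inequality.

Now assume the inequality for some $p\in\mathcal W$. For $s\notin Z$, choose $G_s\in\ker X_s$ with $\ell(G_s)\ne0$. The orthogonal projection of $G_s$ onto $\ker X_{s+t}$ is analytic for small $t$, because the rank is locally constant. It is an arc satisfying (3) for $e^{-A^Ts}p\in\mathcal W$. Letting $s\to0$ places $p$ in the span of the vectors of $\mathcal W$ that have analytic arcs. The three spans therefore coincide. ∎

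### B. Triangular Decomposition

If $\Pi$ is the orthogonal projector onto an $A^T$-invariant subspace, its kernel is $A$-invariant. Hence
$$\Pi A=\Pi A\Pi,\qquad \Pi e^{At}=\Pi e^{At}\Pi.\tag{5}$$
The following chain takes the place of the block-triangular canonical form used in [5].

**Lemma II.2.** *Let $\mathcal W_0$ be the real spectral subspace of $A^T$ for the eigenvalues with $\operatorname{Re}\nu\ge-\lambda$. Then $\lambda<\lambda^*$ if and only if $\mathcal W_0$ contains no blind subspace. In that case there are tests $\ell_1,\dots,\ell_J$, $0\le J\le n$, and $A^T$-invariant subspaces*
$$\mathcal W_0\supsetneq\mathcal W_1\supsetneq\dots\supsetneq\mathcal W_J=\{0\},\qquad\mathcal W_j=\mathcal W_{j-1}^{\ell_j}.\tag{6}$$

*Proof.* The first assertion restates (4).

If $p\in\mathcal W\cap\mathcal N_\ell$, the shifted arc $\gamma(s+\cdot)$ shows that $e^{-A^Ts}p\in\mathcal W\cap\mathcal N_\ell$ for small $s$. Differentiating in $s$ shows that $\mathcal W^\ell$ is $A^T$-invariant. A nonzero invariant subspace $\mathcal W_{j-1}\subset\mathcal W_0$ is not blind, so some test $\ell_j$ makes $\mathcal W_{j-1}^{\ell_j}$ strictly smaller. Repeating this step gives (6). ∎

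### C. Construction of Augmented States

Each step of (6) will lead to a driftless system
$$\dot y=H(t)D(t)u\tag{7}$$
on a Euclidean space $\mathcal X$ of dimension at most $n$. Here $H\in C^{n-1}$ has columns $h_i$. The *jet* of the pair $(H,D)$ is $\theta(t)=(H,\dot H,\dots,H^{(n-1)},D)(t)$, measured by the Euclidean norm of all its entries.

A *frame* for a jet value $\theta_*$ is a multi-index $\kappa\in\{0,\dots,n\}^q$ with two properties:

- $d_{*i}\ne0$ whenever $\kappa_i>0$;
- the vectors $h_{*i}^{(k)}$, $1\le i\le q$, $0\le k<\kappa_i$, are linearly independent.

Denote their span by $\mathcal R$ and the orthogonal projector onto $\mathcal R^\perp$ by $P$. These vectors are columns of the Silverman–Meadows controllability matrix [12], up to sign. Feedback built on that matrix is classical when it has full rank [13]. Here the rank may be deficient and may change near $\theta_*$.

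For $\kappa_i>0$, set
$$v_{i,k}(t)=(-1)^{k-1}h_i^{(k-1)}(t)\quad(1\le k<\kappa_i),\qquad v_{i,\kappa_i}=(-1)^{\kappa_i-1}h_{*i}^{(\kappa_i-1)}.\tag{8}$$
The last vector of each chain is frozen, so the matrix $V(t)$ with these columns is $C^1$. Let the columns of $E$ be an orthonormal basis of $\mathcal R^\perp$. When $\theta(t)$ is near $\theta_*$, the augmented states $(w,z)$ are uniquely defined by
$$y=V(t)w+Ez.\tag{9}$$
For $\rho\ge1$, consider the feedback
$$u_i=-\frac1{d_i}\sum_{k=1}^{\kappa_i}\binom{\kappa_i}{k}\rho^kw_{i,k}\quad(\kappa_i>0),\qquad u_i=0\quad(\kappa_i=0).\tag{10}$$

**Lemma II.3.** *Given $\theta_*$, a frame $\kappa$ and $\eta>0$, there is $r>0$ with the following properties. The feedback matrix in (10) is a continuous function of the jet on the ball $|\theta-\theta_*|\le r$. For every $\tau>0$ there is $\rho\ge1$ such that*
$$|y(t_0+\tau)-Py(t_0)|\le\eta|y(t_0)|$$
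*for every pair whose jet stays in this ball on $[t_0,t_0+\tau]$.*

*Proof.* The case $\kappa=0$ is trivial. Otherwise, sums below run over the $i$ with $\kappa_i>0$. Take $r$ small enough that $[V\ E]^{-1}$ and the corresponding $1/d_i$ are bounded on the ball. The letters $c,a$ denote positive constants depending only on $\theta_*$ and $\kappa$.

Put $w_{i,0}=d_iu_i$. Differentiating (9) gives
$$V\dot w+E\dot z=\sum_i\sum_{k=0}^{\kappa_i-1}(-1)^kh_i^{(k)}w_{i,k}
=\sum_i\sum_{k=1}^{\kappa_i}v_{i,k}w_{i,k-1}+\sum_i\Delta_iw_{i,\kappa_i-1},$$
where $\Delta_i=(-1)^{\kappa_i-1}\big(h_i^{(\kappa_i-1)}-h_{*i}^{(\kappa_i-1)}\big)$ has norm at most $r$. Consequently
$$\dot w_{i,k}=w_{i,k-1}+f_{i,k},\qquad\dot z=f_0,\qquad|f|\le cr\sum_i|w_{i,\kappa_i-1}|.\tag{11}$$

Let $\zeta_{i,k}=\rho^{k-\kappa_i}w_{i,k}$, and let $\zeta$ collect the components with $k\ge1$. Then $|\zeta|\le|w|\le\rho^{n-1}|\zeta|$. The law (10) reads $\zeta_{i,0}=-\sum_{k\ge1}\binom{\kappa_i}{k}\zeta_{i,k}$. Since $w_{i,\kappa_i-1}=\rho\zeta_{i,\kappa_i-1}$, Eq. (11) becomes
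$$\dot\zeta=\rho(\Lambda\zeta+\phi),\qquad|\phi|\le cr|\zeta|,\qquad|\dot z|\le cr\rho|\zeta|.$$
The constant matrix $\Lambda$ is block diagonal, and its blocks have characteristic polynomials $(s+1)^{\kappa_i}$.

For $r$ small, independently of $\rho$, a quadratic Lyapunov function for $\Lambda$ yields
$$|\zeta(t)|\le ce^{-a\rho(t-t_0)}|y(t_0)|.$$
Integrating the bound on $\dot z$ gives $|z(t_0+\tau)-z(t_0)|\le cr|y(t_0)|$. Also $PV=0$ at $\theta_*$, so
$$|Py(t_0)-Ez(t_0)|=|PV(t_0)w(t_0)|\le cr|y(t_0)|.$$
Together these estimates give
$$|y(t_0+\tau)-Py(t_0)|\le c\,(r+\rho^{n-1}e^{-a\rho\tau})\,|y(t_0)|.$$
Choose $r$ first and then $\rho$. ∎

It remains to recognize, without preview, when (10) should be used. Fix $T>0$ and a subspace $\mathcal Y\subset\mathcal X$. A pair $(H,D)$ on $[0,T]$ *reaches* $\mathcal Y$ if there is a nonempty open interval $I_0\subset(0,T)$ with this property: whenever $p\in\mathcal X$ and $p^THD$ vanishes on a nonempty open subinterval of $I_0$, one has $p\perp\mathcal Y$.

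A *window rule* causally assigns to every pair a piecewise continuous feedback $u=F(t)y$ on $[0,T]$, with a bound on $\|F\|$ that is independent of the pair.

**Lemma II.4.** *There is a countable family of window rules with the following property. Let $\eta>0$, and let $\mathcal P\subset C^{n-1}[0,T]\times C^0[0,T]$ be a compact set of pairs that reach $\mathcal Y$. Then some rule in the family gives*
$$|y(T)|\le\operatorname{dist}(y(0),\mathcal Y)+\eta|y(0)|\tag{12}$$
*for all pairs in $\mathcal P$ and all $y(0)$.*

*Proof.* Call a jet *good* if it has a frame with $\mathcal R\supset\mathcal Y$.

*Step 1: a pair that reaches $\mathcal Y$ has a good jet at some time in $(0,T)$.* Shrink $I_0$ so that each $d_i$ is either identically zero or nowhere zero on it. Call the indices of the second kind active. Among all times in $I_0$ and all frames at those times, choose $(t_*,\kappa)$ maximizing $\sum_i\kappa_i$. If this sum equals $\dim\mathcal X$, the jet is good.

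Otherwise every $\kappa_i\le n-1$. The matrix $Q(t)$ with columns $h_i^{(k)}(t)$, $k<\kappa_i$, is then $C^1$. Its columns remain independent on an open interval $I\subset I_0$ around $t_*$. By maximality, $h_i^{(\kappa_i)}(t)\in\operatorname{im}Q(t)$ for all active $i$ and all $t\in I$. Thus on $I$,
$$\dot Q=QS,\qquad\operatorname{im}(HD)\subset\operatorname{im}Q,$$
where $S=(Q^TQ)^{-1}Q^T\dot Q$ is continuous. (If $\kappa=0$, read $\operatorname{im}Q=\{0\}$.)

If $p^TQ(t_*)=0$, uniqueness for this linear equation gives $p^TQ\equiv0$ on $I$. Hence $p^THD\equiv0$ on $I$, and $p\perp\mathcal Y$. This proves $\mathcal Y\subset\operatorname{im}Q(t_*)$.

*Step 2: the family.* Fix a rational $\eta>0$. For each good jet, choose a frame with $\mathcal R\supset\mathcal Y$ and a radius from Lemma II.3. By the Lindelöf property, countably many of the open balls $|\theta-\theta_\nu|<r_\nu/2$ cover all good jets.

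A rule is specified by $\eta$, a finite list of pairs $(\nu,t)$ with $t\in(0,T)$ rational, and a rational $\tau>0$ such that $t+\tau<T$ for every listed $t$. It operates as follows.

1. Keep $u=0$ until the first time $t$ for which some listed $(\nu,t)$ satisfies $|\theta(t)-\theta_\nu|<r_\nu/2$.
2. For the least such $\nu$, apply (10) with the $\rho$ that Lemma II.3 associates with $\tau$.
3. Return to $u=0$ for the rest of the window at time $t+\tau$, or earlier if $|\theta-\theta_\nu|$ reaches $r_\nu$.

These are window rules, and there are countably many of them.

*Step 3: selection.* Decrease the given $\eta$ to a rational number. By Step 1 and continuity, each pair in $\mathcal P$ satisfies $|\theta(t)-\theta_\nu|<r_\nu/2$ for some $\nu$ and some rational $t\in(0,T)$. This is an open condition on the pair, so one finite list serves all of $\mathcal P$.

The jets of $\mathcal P$ are equicontinuous. Choose $\tau$ so small that they vary by less than half the smallest listed radius over any time $\tau$. The feedback is then always triggered and never interrupted. Since $\mathcal Y\subset\mathcal R$ implies $|Py|\le\operatorname{dist}(y,\mathcal Y)$, Lemma II.3 gives (12). ∎

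### D. Feedback Law Design

**Theorem II.1.** *Consider (1) with any $A$ and $B$, a closed star-shaped structure $\mathcal G$, and a compact set of tests $\mathcal E$. Let gains, classes and $\lambda^*$ be as in Section II-A, and let $\lambda\in\mathbb R$.*

*(i) If $\lambda<\lambda^*$, there is one causal rule, depending only on $A,B,\mathcal G,\mathcal E,\lambda$, that assigns to each gain a piecewise continuous feedback $u=K(t)x$ with the following property. For every class $\Sigma$ there is a constant $C$ such that all gains in $\Sigma$ and all solutions satisfy*
$$\|K(t)\|\le C,\qquad|x(t)|\le Ce^{-\lambda(t-s)}|x(s)|\qquad(t\ge s\ge0).\tag{13}$$

*(ii) If $\lambda>\lambda^*$, there are a class $\Sigma$ and an initial state such that, for every causal strategy, some gain in $\Sigma$ gives*
$$\limsup_{t\to\infty}e^{\lambda t}|x(t)|=\infty.$$
*If $\mathcal G$ is a linear space, this gain can be taken with $D=I$ and $G\in C^\infty$, each derivative having a bound independent of the strategy.*

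*In particular, every rate can be achieved causally on every class if and only if there is no blind subspace.*

**Note II.1.** For diagonal gains under matrix PE and a controllable pair, $\lambda^*=\infty$ by Corollary III.1 below. Taking $\Gamma=I$ gives arbitrary rates for bounded, uniformly continuous PE entries. For $n\ge2$ this includes all gains admitted in [5], since they are Lipschitz. As in [5], the rule does not use $T$, $\mu$ or the bounds on the gain. Unlike the law of [5], the general rule is not in closed form.

**Note II.2.** Either outcome can occur at $\lambda=\lambda^*$. Take $B=0$ and a scalar PE gain. Then $\lambda^*=0$ both for $A=0$ and for a nonzero nilpotent $A$, but (13) holds with $\lambda=0$ only in the first case.

*Proof of (i).* Take the chain (6), and let $\Pi_j$ be the orthogonal projector onto $\mathcal W_j$. If $J=0$, then $K=0$ works. Assume $J\ge1$ and put $\bar x=\Pi_0x$. A feedback is first built for a fixed class $\Sigma$, whose window length $T$ may be increased to an integer.

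*One stage.* For $1\le j\le J$ and a starting time $s$, set
$$y(t)=\Pi_{j-1}e^{-At}x(s+t),\qquad0\le t\le T.$$
This satisfies (7) on $\mathcal X=\mathcal W_{j-1}$, with $H(t)=\Pi_{j-1}e^{-At}B\Gamma(s+t)$ and diagonal factor $D(s+t)$. Take $\mathcal Y=\mathcal W_{j-1}\cap\mathcal W_j^\perp$.

Consider all $(\Gamma,D)$ on $[0,T]$ that have the bound and modulus of $\Sigma$, have product $G$ in $\mathcal G$, and satisfy $\int_0^T|\ell_j(G)|^2\ge\mu$. They form a compact set, by the Arzelà–Ascoli theorem and the closedness of $\mathcal G$. The corresponding pairs $(H,D)$ form a compact set $\mathcal P_j$. It contains the pair arising from every gain in $\Sigma$ and every $s$.

Each pair in $\mathcal P_j$ reaches $\mathcal Y$. To see this, choose $I_0$ on which $\ell_j(G)\ne0$. Suppose that $p\in\mathcal W_{j-1}$ and that $p^Te^{-At}BG(t)$ vanishes near some $t_1\in I_0$. The arc $G(t_1+\cdot)$ shows that
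$$e^{-A^Tt_1}p\in\mathcal W_{j-1}\cap\mathcal N_{\ell_j}\subset\mathcal W_j.$$
By invariance, $p\in\mathcal W_j$, so $p\perp\mathcal Y$.

Now $\operatorname{dist}(y(0),\mathcal Y)=|\Pi_jx(s)|$, and (5) gives $\Pi_{j-1}x(s+T)=\Pi_{j-1}e^{AT}y(T)$. For any $\eta_j>0$, Lemma II.4 therefore provides a rule with
$$|\Pi_{j-1}x(s+T)|\le\beta\big(|\Pi_jx(s)|+\eta_j|\bar x(s)|\big),\qquad\beta=e^{\|A\|T}.\tag{14}$$
Its feedback matrix is $K(s+t)=F(t)\Pi_{j-1}e^{-At}$. This is bounded, and $K=K\Pi_0$ by (5). Hence $\bar x$ obeys the closed equation $\dot{\bar x}=\Pi_0(A+BGK)\bar x$. In particular, $|\bar x(s+T)|\le C_j|\bar x(s)|$, where $C_j\ge1$ depends only on $\Sigma$ and the chosen rule.

*One cycle.* Run the stages on consecutive windows in the order $J,J-1,\dots,1$. Given $\varepsilon>0$, choose their rules in the same order, with
$$\eta_J=\varepsilon,\qquad\eta_j=\varepsilon/(C_{j+1}\cdots C_J).$$
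Suppose the cycle starts at time $s$. Let $\delta_j$ be the value of $|\Pi_jx|$ at the start of stage $j$, and let $\delta_0=|\bar x(s+JT)|$. Then $\delta_J=0$, and (14) gives
$$\delta_{j-1}\le\beta\big(\delta_j+\varepsilon|\bar x(s)|\big).$$
Thus $\delta_0\le J\beta^J\varepsilon|\bar x(s)|$. For small $\varepsilon$, the transition matrix $\Psi$ of $\bar x$ over the cycle satisfies
$$\|\Psi\|\le e^{-(\lambda+1)JT}\tag{15}$$
for every gain in $\Sigma$ and every starting time.

*Removing the dependence on the class.* This step uses the search through a countable list of controllers familiar from universal adaptive control [14], [15]. A cycle is specified by a positive integer $T$ and $J$ rules from countable families. All cycles can therefore be enumerated, independently of $\Sigma$.

Start with the first cycle. After each run, compute $\Psi$ from the recorded gain. Repeat the same cycle if (15) holds for its own value of $T$, and otherwise pass to the next cycle in the list. This procedure is causal and does not depend on $x$.

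For each class $\Sigma$, some cycle in the list, with index $N_\Sigma$, always satisfies (15). For gains in $\Sigma$, only the first $N_\Sigma$ cycles are ever used, and fewer than $N_\Sigma$ runs fail. The run lengths and $\|K\|$ are thus bounded uniformly on $\Sigma$. Any interval $[s,t]$ consists of successful runs, fewer than $N_\Sigma$ failed runs, and at most two partial runs. It follows that
$$|\bar x(t)|\le C'e^{-(\lambda+1)(t-s)}|\bar x(s)|,$$
with $C'$ depending only on $\Sigma$.

Finally, $\tilde x=x-\bar x\in\mathcal W_0^\perp$ satisfies
$$\dot{\tilde x}=A\tilde x+(I-\Pi_0)(A+BGK)\bar x.$$
The eigenvalues of $A$ on $\mathcal W_0^\perp$ have real parts less than $-\lambda$. Variation of constants gives (13). ∎

*Proof of (ii).* Choose a blind subspace $\mathcal W$ and $\lambda'<\lambda$ such that $-\operatorname{Re}\nu<\lambda'$ for all eigenvalues of $A^T|_{\mathcal W}$. Let $\Pi$ be the orthogonal projector onto $\mathcal W$, and fix $x(0)$ with $\Pi x(0)\ne0$.

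*Bursts.* For each test $\ell$, choose a basis $p_1,\dots,p_d$ of $\mathcal W$ in $\mathcal N_\ell$, with arcs $\gamma_k=\Gamma_kD_k$. Choose a nonzero smooth function $\chi$ with values in $[0,1]$, supported in a compact subinterval of $(0,1)$ on which all these arcs are defined and $\ell(\gamma_k)\ne0$.

The $k$th *burst* for $\ell$ is $(\chi\Gamma_k,\chi D_k)$, extended by zero to $[0,1]$. Its product lies in $\mathcal G$ by star-shapedness, and is not annihilated by $\ell$. If $\mathcal G$ is linear, take analytic arcs by Lemma II.1 and use $(\chi\gamma_k,I)$ instead.

If this burst is applied on $[s,s+1]$, then $p_k^Te^{-A}x(s+1)=p_k^Tx(s)$ for every input. Choose $k$ to maximize $|p_k^Tx(s)|$. Since the $p_k$ form a basis of $\mathcal W$ and $e^{-A^T}p_k\in\mathcal W$,
$$|\Pi x(s+1)|\ge c_\ell|\Pi x(s)|,\tag{16}$$
where $c_\ell>0$ does not depend on the state or the input.

*A finite tree.* Build a tree of finite sequences of bursts, starting with the empty sequence. At a given node, let $\mathcal S$ be the span of all values of $G$ in its sequence. If some test vanishes on $\mathcal S$, fix one such test and append each of its $d$ bursts to form the children. Otherwise the node is a leaf.

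The dimension of $\mathcal S$ increases along every edge. The tree therefore has depth at most $mq$ and is finite. On each leaf, $\int|\ell(G)|^2$ is positive for every test and is continuous in $\ell$. By compactness of $\mathcal E$, these integrals have a common lower bound $\mu>0$.

Extend each leaf to a length $L\ge mq$ by holding its final values, for which $G=0$. Call the result a *round*. Every interval of length $2L$ in an infinite concatenation of rounds contains a whole round. All such concatenations therefore lie in one class $\Sigma$ with $T=2L$. In the linear case they also have the stated smoothness, because only finitely many bursts occur.

*Defeating a strategy.* Given a causal strategy, construct a concatenation recursively. The gain already constructed on $[0,s]$ extends to a member of $\Sigma$, and so determines $x(s)$ by causality. At each node, select the child for which (16) holds. The bursts of one round then multiply $|\Pi x|$ by at least a constant $c_0>0$ that depends only on the tree.

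For $t\ge0$, one has $\|\Pi e^{-At}\|=\|e^{-A^Tt}\Pi\|\le c_1e^{\lambda't}$. By (5), an idle interval of length $t$ multiplies $|\Pi x|$ by at least $c_1^{-1}e^{-\lambda't}$. The idle part of a round has length between $L-mq$ and $L$. Hence
$$|\Pi x((i+1)L)|\ge c_2e^{-\lambda'L}|\Pi x(iL)|,$$
where $c_2>0$ is independent of $L$ and of the strategy. Fix $L$ with $c_2e^{(\lambda-\lambda')L}\ge2$. Then $e^{\lambda iL}|x(iL)|\ge2^i|\Pi x(0)|$ for all $i$. ∎

### E. Explicit Modification for Triangular Gains

For triangular gains the enumeration can be replaced by two counters per input, and no derivatives are needed. The law uses fast pole placement over a dwell time, a standard device for switched systems [16].

**Proposition II.1.** *Let $(A,B)$ be controllable and $\lambda>0$. Let $G$ be square, upper triangular, bounded and measurable, with uniformly continuous PE diagonal entries $g_j$. The law below uses only the state and the past and present values of the $g_j$. It gives (13), where $C$ depends on the gain only through its bound, the PE constants and the modulus of the $g_j$.*

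*Proof.* Let $b_j$ be the columns of $B$. Put $\mathcal V_j=\langle A\,|\,b_1,\dots,b_j\rangle$ and $\mathcal V_0=\{0\}$. Let $z_j$ and $\bar b_j$ be the orthogonal projections of $x$ and $b_j$ onto $\mathcal V_j\cap\mathcal V_{j-1}^\perp$, and let $A_j$ be the compression of $A$ to this space. Set $u_j=0$ if the space is trivial. Column $i$ of $BG$ lies in $\mathcal V_i$, so
$$\dot z_j=A_jz_j+\bar b_jg_ju_j+\sum_{i>j}\big(A_{ji}z_i+b_{ji}(t)u_i\big),\tag{17}$$
with bounded coefficients and $(A_j,\bar b_j)$ controllable.

For positive integers $N,N'$, choose a row $k_j(N,N')$ such that
$$\big\|\exp\big((A_j+\bar b_jk_j)/N'\big)\big\|\le e^{-(\|A_j\|+\lambda+1)(N+1)}.\tag{18}$$
Placing all poles at $-\rho$, with $\rho$ large, achieves this. Indeed, $k_j$ is then polynomial in $\rho$ and $A_j+\bar b_jk_j+\rho I$ is nilpotent. The left side of (18) is thus at most $e^{-\rho/N'}$ times a polynomial in $\rho$.

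Each input starts with its own counters $N=N'=1$ and repeats the following attempt.

1. Keep $u_j=0$ until $|g_j|\ge2/N$. If this does not happen within $N$ time units, increase $N$ by one and end the attempt.
2. Apply $u_j=k_j(N,N')z_j/g_j$ for $1/N'$ time units. If $|g_j|$ falls to $1/N$, increase $N'$ by one and end the attempt immediately.

Every PE window contains a time with $|g_j|\ge\sqrt{\mu/T}$. So $N$ never exceeds $\bar N=\lceil\max\{T,2\sqrt{T/\mu}\}\rceil$. The counter $N'$ stops increasing once $\omega(1/N')<1/\bar N$. The feedback and the number of failed attempts are therefore bounded.

A successful attempt lasts at most $N+1$ time units. By (18), the uncoupled part of (17) contracts over it by a factor of at most $e^{-(\lambda+1)(N+1)}$. Each diagonal block of the closed loop thus decays uniformly at rate $\lambda+1$. Variation of constants, applied from $j=m$ down to $j=1$, adds only a polynomial factor. This proves (13). ∎

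## III. Some Remarks on Structured Gains

### A. Block-Diagonal Gains and Zero Patterns

**Corollary III.1.** *Let $\mathcal G$ consist of all block-diagonal matrices with blocks of prescribed sizes $m_i\times q_i$. Partition $B=[B_1\ B_2\ \cdots]$ accordingly and impose matrix PE. A nonzero $A^T$-invariant subspace $\mathcal W$ is blind if and only if*
$$\dim B_i^T\mathcal W\ne1\quad\text{for every }i.$$
*Moreover, $\lambda<\lambda^*$ if and only if the following procedure ends at $\{0\}$. Start with $\mathcal W=\mathcal W_0$. While some $i$ has $\dim B_i^T\mathcal W=1$, replace $\mathcal W$ by $\mathcal W\cap\langle A\,|\,B_i\rangle^\perp$.*

*Proof.* Suppose $B_i^T\mathcal W=\mathbb R\xi_i$ with $|\xi_i|=1$. Take the test whose vector equals $\xi_i$ in block $i$ and is zero elsewhere. If $p\in\mathcal W\cap\mathcal N_\ell$ and $B_i^Tp=\alpha\xi_i$, then (3) gives $\alpha\xi_i^T\gamma_i(0)=0$ and $\xi_i^T\gamma_i(0)\ne0$. Hence $\alpha=0$. Thus $B_i^T\mathcal W^\ell=\{0\}$, and $\mathcal W$ is not blind.

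Conversely, suppose that no dimension equals one. Given a unit vector $\xi$, choose $i$ with $\xi_i\ne0$. Use arcs that vanish outside the first column of block $i$.

If $B_i^T\mathcal W=\{0\}$, the constant column $\xi_i$ shows that $\mathcal W\subset\mathcal N_\ell$. Otherwise $\dim B_i^T\mathcal W\ge2$. The $p\in\mathcal W$ with $B_i^Tp\notin\mathbb R\xi_i$ then form the complement of a proper subspace, and so span $\mathcal W$. For such $p$, put $v(t)=B_i^Te^{-A^Tt}p$ and use the column
$$|v(t)|^2\xi_i-\big(v(t)^T\xi_i\big)v(t).$$
It is orthogonal to $v(t)$ and has positive inner product with $\xi_i$ at $t=0$. So (3) holds, and $\mathcal W$ is blind.

Each step of the procedure lowers the dimension. It also retains every blind subspace $\mathcal W'\subset\mathcal W$. Indeed, $\dim B_i^T\mathcal W'\le1$ forces $B_i^T\mathcal W'=\{0\}$, and invariance then gives $\mathcal W'\perp\langle A\,|\,B_i\rangle$. A nonzero terminal subspace is blind. Lemma II.2 completes the proof. ∎

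When every $m_i=1$, blindness means $B^T\mathcal W=\{0\}$, which controllability excludes. This is the diagonal case of [5].

At the other extreme, take a single unstructured block, $B=I$ and $A=\operatorname{diag}(a_1,\dots,a_n)$, with $n\ge2$ and $a_1\ge\dots\ge a_n$. The blind subspaces are the invariant subspaces of dimension at least two, so $\lambda^*=-a_2$. The threshold is set by the second eigenvalue.

The next two results involve uniform complete controllability, which for bounded gains means that, for some $T,\mu>0$,
$$\int_0^Te^{-At}BG(s+t)G(s+t)^TB^Te^{-A^Tt}\,dt\succeq\mu I\qquad(s\ge0).\tag{19}$$

**Corollary III.2.** *Let $\mathcal G$ be defined by a zero pattern with a free entry in every row, and impose matrix PE. Then $\lambda^*=\infty$ for every controllable pair if and only if no column has two free entries. If some column has two, then for $A=B=I$ every causal strategy leaves some trajectory unbounded, for a smooth gain with bounded derivatives that satisfies (19).*

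*Proof.* If no column has two free entries, delete the null columns and permute the others. Corollary III.1 then applies with every $m_i=1$.

Otherwise, let one column be free in the set of rows $R$, with $|R|\ge2$. Take $A=B=I$ and $\mathcal W=\operatorname{span}\{e_i:i\in R\}$. Let $\xi_R$ be the projection of a test vector $\xi$ onto $\mathcal W$.

If $\xi_R\ne0$, placing $|p|^2\xi_R-(p^T\xi_R)p$ in that column gives (3) for each $p\in\mathcal W\setminus\mathbb R\xi_R$. If $\xi_R=0$, a single nonzero entry in a row with $\xi_i\ne0$ gives (3) for all $p\in\mathcal W$. So $\mathcal W$ is blind, with constant arcs, and $\lambda^*=-1$. Apply Theorem II.1(ii) with $\lambda=0$. For this pair, matrix PE implies (19). ∎

### B. Quasi-Analytic Gains

The gains in Theorem II.1(ii) are assembled from compactly supported pieces. The next result shows that controllability suffices once the regularity class excludes such pieces. Let $(M_k)$ be a positive, logarithmically convex sequence with $M_0=1$. Consider smooth gains for which, for some $c,R>0$,
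$$\sup_{t\ge0}\|G^{(k)}(t)\|\le cR^kM_k\qquad(k\ge0).\tag{20}$$

The Denjoy–Carleman theorem [17, Section 1.3] has two parts. If $\sum M_k/M_{k+1}=\infty$, a function with such bounds on an interval vanishes identically whenever it vanishes on a subinterval. If the sum is finite, every open interval supports a nonzero function with such bounds.

**Corollary III.3.** *If $\sum M_k/M_{k+1}=\infty$, then for every $A,B,\lambda$ one causal linear feedback rule gives (13) for all gains satisfying (19) and (20). The constant $C$ depends on the gain only through $T,\mu,c,R$. If the sum is finite, no causal strategy stabilizes $\dot x=x+G(t)u$, $x\in\mathbb R^2$, $u\in\mathbb R$, for all such gains.*

*Proof.* Suppose the sum diverges. The functions on $[0,T]$ satisfying (20), and (19) at $s=0$, form a compact subset of $C^{n-1}[0,T]$. For each of them, $p^Te^{-At}BG(t)$ satisfies bounds of the form (20), by the Leibniz rule and $M_{k-i}\le M_k/M_1^i$. If it vanishes on a subinterval, it vanishes identically, and (19) gives $p=0$.

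So all the pairs $(e^{-At}BG,I)$ reach $\mathbb R^n$. Apart from boundedness, the proof of Theorem II.1(i) used only compactness and this reaching property. It therefore applies with $\mathcal W_0=\mathbb R^n$ and $\mathcal W_1=\{0\}$.

If the sum converges, use the constant arcs from Corollary III.2, and choose the cutoffs $\chi$ to satisfy bounds of the form (20). Their sign is immaterial because $\mathcal G$ is linear. Every concatenation of rounds then satisfies (19) and (20), and the proof of Theorem II.1(ii) applies. ∎

## IV. Linearized Spacecraft with a Gimballed Actuator

Consider the attitude equations in principal axes, linearized at rest:
$$\dot\sigma=\tfrac12\Omega,\qquad\dot\Omega=g(t)u_1+g_3(t)e_3u_2.$$
Here $\sigma\in\mathbb R^3$ is the vector part of the quaternion, $\Omega$ is the angular velocity, and the inertias are absorbed in the gains. A gimballed actuator acts along $g(t)\in\operatorname{span}\{e_1,e_2\}$, according to a schedule that the controller cannot choose or foresee. Impose matrix PE on $G=[g\ \ g_3e_3]$.

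Since $A$ is nilpotent, $\lambda^*$ is either $0$ or $\infty$. Let $\mathcal W$ be the four-dimensional invariant space of vectors $(p_\sigma,p_\Omega)$ with both components in $\operatorname{span}\{e_1,e_2\}$.

- **Two firing directions.** Let $g=g_1e_1+g_2e_2$ with $g_1g_2=0$, as in the actuator arrangement of [5]. This is a diagonal system with three virtual inputs, two of which never act together. Proposition II.1 gives every rate.

- **Three firing directions.** Let $g$ range over three distinct lines through the origin. A test vector with nonzero planar part is non-orthogonal to at least two of them. For either direction $f$, the constant arc $[f\ \ 0]$ gives (3) for all vectors of $\mathcal W$ with $p_\sigma,p_\Omega\perp f$. These two planes span $\mathcal W$. For $\xi=\pm e_3$, use the arc $[0\ \ e_3]$. So $\mathcal W$ is blind and $\lambda^*=0$.

- **A free gimbal.** Here $\dim B_1^T\mathcal W=2$ and $B_2^T\mathcal W=\{0\}$. Corollary III.1 gives $\lambda^*=0$.

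- **A free gimbal and an additional fixed PE actuator along $e_1$.** Treat the new actuator as a third block. The procedure of Corollary III.1 first removes axes one and three. The gimbal block has rank one on what remains, so $\lambda^*=\infty$.

When $\lambda^*=0$, no positive rate can be guaranteed across all classes of schedules. This does not exclude stabilization at a rate that depends on the class.

## V. Concluding Remarks

For closed star-shaped structures and gains with the regularity of Section II-A, the supremum of the rates that causal control can guarantee on all classes is the number $\lambda^*$ in (4). Linear feedback attains every smaller rate without knowing the excitation constants, and nonlinear controllers with memory cannot exceed it. For controllable pairs with diagonal or triangular gains, uniform continuity and PE of the diagonal entries already give arbitrary rates by an explicit law.

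The general construction gives no useful estimate of the transient constant, which may be large. Finding such estimates, deciding the endpoint $\lambda=\lambda^*$, and computing the best rate on one fixed class are not addressed here.
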